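# Target Networks and Over-parameterization: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Che et al. (2024): temporal difference learning with over-parameterized linear features converges on off-policy data, provided that an extrapolation matrix has norm at most one and the target network is held fixed for long enough. The proof subtracts the limit, observes that a frozen target is eventually fitted, and applies the continuity of a norm. It needs no formula for the combined update, no matrix series and no quantitative estimate. It covers every initial point at once, under a weaker norm condition and for twice the range of learning rates. Additionally, we show that the explicit window size stated alongside the theorem fails for unbalanced data, and we prove a corrected one.

## 1 Introduction

Off-policy evaluation asks for the value of one policy from data gathered by another. The usual tool is temporal difference (TD) learning, which regresses value estimates onto targets built from those same estimates. When combined with function approximation and off-policy data, this feedback can diverge (Baird, 1995), a failure known as the deadly triad (Sutton & Barto, 2018).

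A target network slows the feedback by freezing the regression target for a window of steps (Mnih et al., 2015). Che et al. (2024) proved that a long window gives convergence for over-parameterized linear models, under a condition that holds automatically for expected updates and for complete trajectories. Their proof merges a window into a single update involving a sum of matrix powers. It then unrolls that update, evaluates a Neumann series, and takes a second limit to track the initial point.

The source of this work is that the update is never a contraction on the parameter space: with more parameters than data, it fixes a whole affine subspace. Our proof starts by selecting the one point of that subspace which the algorithm can reach. Measured from that point, the error obeys a homogeneous linear recursion, and the limit of the window map can be read off without computing the map. The theorem is stated in Section 3.1, and its complete proof is the three short steps of Appendix A.1.

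The principle that a long window imitates fitted value iteration is well known, and Section 4 credits its sources. Our contribution is a derivation of the full theorem from this principle that omits the calculations of earlier proofs.

Finally, Section 3.3 considers how long the window must be. The formula in Remark 3.3 of Che et al. (2024) is valid for uniform data but not in general. We give a two-state counterexample and a correction.

## 2 Background

**Notation** A matrix norm is sub-multiplicative if $\|XY\|\le\|X\|\|Y\|$. For such a norm, $\|X\|<1$ implies $X^\ell\to0$. In that case $X$ fixes no nonzero vector, so $I-X$ is invertible. We write $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces.

**Offline Value Prediction** Consider a finite Markov decision process with discount factor $\gamma\in[0,1)$ and value estimates $\phi(s,a)^\top\theta$, where $\theta\in\mathbb R^d$. A dataset with outgoing transitions from $k$ distinct state-action pairs determines:

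- $M\in\mathbb R^{k\times d}$, the features of these pairs;
- $N\in\mathbb R^{k\times d}$, the average features of their successors;
- $R\in\mathbb R^k$, their rewards;
- $D\in\mathbb R^{k\times k}$, the diagonal matrix of their frequencies, which are positive and sum to one.

**Over-parameterization** As in Theorem A.4 of Che et al. (2024), $d>k$ and $M$ has rank $k$. The pseudoinverse $M^\dagger=M^\top(MM^\top)^{-1}$ satisfies $MM^\dagger=I$. Its range is the row space of $M$, on which $M^\dagger M$ is the identity. The *extrapolation matrix* is
$$W=NM^\dagger .$$
The matrix $MM^\top D$ is similar to the positive definite matrix $D^{1/2}MM^\top D^{1/2}$. It is therefore diagonalizable with positive eigenvalues, the smallest and largest of which we call $\lambda_{\min}$ and $\lambda_{\max}$.

## 3 Over-parameterized Target TD

Over-parameterized target TD (OTTD), with learning rate $\eta$ and window size $m$, is the iteration
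$$\theta_{t+1}=\theta_t-\eta M^\top D\left[M\theta_t-R-\gamma N\theta_{m\lfloor t/m\rfloor}\right].\tag{1}$$
The target parameter $\theta_{m\lfloor t/m\rfloor}$ is the iterate at the start of the current window, as in the proofs of Che et al. (2024).

### 3.1 Convergence from Any Initial Point

**Theorem 3.1.** *Suppose that*

- *$\|\gamma W\|<1$ for some sub-multiplicative norm;*
- *$0<\eta<2/\lambda_{\max}$.*

*Then there is an integer $\bar m$, independent of $R$ and $\theta_0$, such that for every $m\ge\bar m$ the iterates of OTTD converge to*
$$\theta^*=\theta_0+M^\dagger(I-\gamma W)^{-1}(R+\gamma N\theta_0-M\theta_0).\tag{2}$$

*Remark 3.2.* This contains Theorem 3.2 of Che et al. (2024) and its full version, their Theorem A.4, which assumes $\|W\|\le1$ and $\eta<1/\lambda_{\max}$. For $\theta_0=0$ the limit is $M^\dagger(I-\gamma W)^{-1}R$. In general, put $Q=I-M^\dagger M$. Substituting $M-\gamma N=(I-\gamma W)M-\gamma NQ$ in (2) gives their expression,
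$$\theta^*=M^\dagger(I-\gamma W)^{-1}R+\left[Q+M^\dagger(I-\gamma W)^{-1}\gamma NQ\right]\theta_0.\tag{3}$$

Each ingredient has one role in the proof (Appendix A.1). Over-parameterization allows any frozen target to be fitted exactly. An exact fit multiplies the value error by $\gamma W$. A long window brings the actual error map close to $\gamma W$, and every matrix close enough to $\gamma W$ has norm below one.

### 3.2 Special Cases of Expected Updates and Trajectory Data

The norm condition is automatic when every pair used for bootstrapping is also trained.

**Corollary 3.3.** *Let $N=PM$ for a row-stochastic matrix $P$, and let $0<\eta<2/\lambda_{\max}$. For all sufficiently large $m$, OTTD converges to*
$$M^\dagger(I-\gamma P)^{-1}R+(I-M^\dagger M)\theta_0 .$$

Indeed, $W=P$ has infinity norm one, and $NQ=0$ in (3). For expected updates, $P$ is the transition matrix of the target policy. For trajectories closed by a final self-loop, $P$ is the empirical transition matrix, which stays stochastic under normalized positive importance weights.

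### 3.3 Window Size Bound

For the infinity norm, $\bar m$ can be made explicit. Let $p$ be the smallest diagonal entry of $D$.

**Proposition 3.4.** *If $\|W\|_\infty\le1$ and $0<\eta<1/\lambda_{\max}$, then Theorem 3.1 holds with*
$$\bar m=1+\left\lceil\frac{\log(1-\gamma)-\log\big((1+\gamma)\sqrt{1/p}\big)}{\log(1-\eta\lambda_{\min})}\right\rceil.\tag{4}$$

Remark 3.3 of Che et al. (2024) states this formula with $k$ in place of $1/p$. The two agree for uniform data. For other data, that replacement can fail.

**Proposition 3.5.** *There is a two-state dataset with $\|W\|_\infty=1$ for which the following holds. Take any $0<\eta<1/\lambda_{\max}$, and let $m$ be given by (4) with $k$ in place of $1/p$. Then OTTD started at zero is unbounded for every reward vector outside some line through the origin.*

Both propositions are proved in Appendix A.2, and neither is needed for Theorem 3.1. Thus the data frequencies have no effect on the limit, but they affect the required window beyond their effect on $\lambda_{\min}$.

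## 4 Related Work

Theorem 3.1, apart from its slightly weaker hypotheses, is due to Che et al. (2024). Their Lemma A.2 bounds the matrix that we call $L_m$. Their Q-learning analysis (their Appendix A.6) is the closest argument to ours in the over-parameterized setting, since it also works with the values $M\theta$. It relies on their combined update formula, and it proves a contraction in the infinity norm for initial points in the row space. The fixed point and the role of the row space go back to Xiao et al. (2022).

In numerical linear algebra, a scheme like (1) is called a two-stage iteration. For nonsingular systems, it is classical that convergent inner and outer iterations give a convergent scheme once there are enough inner steps (Nichols, 1973; Frommer & Szyld, 1992). The last two steps of our proof are an instance of that principle, proved directly.

Several papers develop the same principle for target networks. Fellows et al. (2023) bound the error over a window through Jacobians, using the inverse Hessian of the regression loss. Wu et al. (2025) interpret the window as a preconditioner that interpolates between TD and fitted Q-iteration, and they characterize convergence even for dependent features. Lee (2026) shows that long windows inherit the stability of projected Q-value iteration when the features have full column rank. Each of these works is more general than ours in other directions, and Appendix A.3 compares them as routes to Theorem 3.1.

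In contrast, the contraction conditions of Asadi et al. (2023) and van der Werf et al. (2026) give convergence already at $m=1$. They therefore exclude Baird's counterexample, which Corollary 3.3 covers.

## 5 Conclusion

Once the error is measured from the reachable fixed point, the convergence of OTTD follows from the convergence of gradient descent on a fixed target. Formulas and estimates are needed only to quantify the window, where the smallest data frequency must be taken into account. Our argument uses linear features and full-batch updates, and it does not address sampled updates or neural networks.

## Impact Statement

This work concerns the proof of a known result. Its one practical message is that unbalanced data can require a longer target window than previously stated.

## A Appendix

### A.1 Convergence Proof

*Proof of Theorem 3.1.*

**Step 1: Subtract the limit.** Since $(M-\gamma N)M^\dagger=I-\gamma W$, the point (2) satisfies $M\theta^*=R+\gamma N\theta^*$. The vector $\theta_0-\theta^*$ and all increments in (1) lie in the row space of $M$. Hence $\theta_t-\theta^*=M^\dagger e_t$, where $e_t=M(\theta_t-\theta^*)$. Multiplying (1) by $M$ gives
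$$e_{t+1}=e_t-\eta MM^\top D\left(e_t-\gamma We_{m\lfloor t/m\rfloor}\right).\tag{5}$$

**Step 2: Freeze the target.** Run (5) with the target held at $\gamma We_0$ forever, and let $L_j$ be the linear map $e_0\mapsto e_j$ on $\mathbb R^k$. Each step multiplies $e_j-\gamma We_0$ by $A=I-\eta MM^\top D$, whose eigenvalues lie in $(-1,1)$. So $L_je_0\to\gamma We_0$ for every $e_0$, that is, $L_j\to\gamma W$.

**Step 3: Repeat the window.** Since $\|\gamma W\|<1$, there is an $\bar m$ with $\|L_m\|<1$ for all $m\ge\bar m$. For such a window size and $0\le j<m$,
$$\theta_{\ell m+j}-\theta^*=M^\dagger L_jL_m^{\,\ell}\,e_0\longrightarrow0\qquad\text{as }\ell\to\infty .$$
The maps $L_j$ do not involve $R$ or $\theta_0$, so neither does $\bar m$. ∎

### A.2 Window Size Proofs

Step 2 shows that $e_m-\gamma We_0=A^m(e_0-\gamma We_0)$, so
$$L_m=\gamma W+A^m(I-\gamma W).\tag{6}$$

*Proof of Proposition 3.4.* The matrix $S=D^{1/2}AD^{-1/2}$ is symmetric, with spectral norm $q=1-\eta\lambda_{\min}\in(0,1)$. The diagonal entries of $D$ are at least $p$ and sum to one. Therefore, for every $x$,
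$$\sqrt p\,\|A^mx\|_\infty\le\|D^{1/2}A^mx\|_2=\|S^mD^{1/2}x\|_2\le q^m\|x\|_\infty .$$
By (6), $\|L_m\|_\infty\le\gamma+(1+\gamma)q^m/\sqrt p$. This is below one whenever $m$ is at least the value in (4), and Step 3 applies. ∎

*Proof of Proposition 3.5.* Take $\gamma=1/2$ and two states with one action, each moving to the other. Let $c=100$. The dataset has one transition from the first state and $c^2$ from the second, and the features are the rows of $M$:
$$M=\begin{pmatrix}c&c&0\\1&0&1\end{pmatrix},\qquad D=\frac1{1+c^2}\begin{pmatrix}1&0\\0&c^2\end{pmatrix},\qquad W=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Here $W$ is the transition matrix, because $N$ is $M$ with its rows exchanged. With $h=\eta c^2/(1+c^2)$,
$$\eta MM^\top D=h(2I+J),\qquad J=\begin{pmatrix}0&c\\1/c&0\end{pmatrix},\qquad J^2=I .$$
Thus $\eta\lambda_{\min}=h$ and $\eta\lambda_{\max}=3h$, so $0<h<1/3$.

Put $u=(1-h)^m$ and $v=(1-3h)^m$. Then $A^m=\frac{u+v}2I-\frac{u-v}2J$, and (6) gives
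$$\operatorname{tr}L_m=u+v+\frac{u-v}{4}\left(c+\frac1c\right)>25(u-v).$$

The proposed window is $m=1+\lceil x\rceil$, where $(1-h)^x=1/\sqrt{18}$. Since $x<m<x+2$ and $1-h>2/3$,
$$\frac1{10}<\frac{4}{9\sqrt{18}}<u<\frac1{\sqrt{18}} .$$
Also $v\le u^3$, because $0<1-3h\le(1-h)^3$. Hence $u-v\ge u(1-u^2)>17/180$, and $\operatorname{tr}L_m>2$.

The $2\times2$ matrix $L_m$ therefore has an eigenvalue of modulus greater than one. Consequently, the vectors with a bounded orbit under $L_m$ form a proper subspace of $\mathbb R^2$. When $\theta_0=0$, we have $e_0=-(I-\gamma W)^{-1}R$. So for every $R$ outside some line through the origin, the sequence $M(\theta_{\ell m}-\theta^*)=L_m^{\,\ell}e_0$ is unbounded. ∎

### A.3 Comparison Between Proofs

| Work | Allows singular $M^\top DM$? | Ingredients |
|---|---|---|
| Appendix A.1 | Yes | A shift of origin, $A^j\to0$, and continuity of a norm |
| Che et al. (2024), Lemma A.2 to Theorem A.4 | Yes | A spectral radius estimate, a combined update with a sum of matrix powers, invertibility of that sum, a Neumann series, and a second limit for $\theta_0$ |
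| Wu et al. (2025) | Yes | A combined update with a preconditioner, consistency of a singular system, semiconvergent matrices, and Drazin inverses |
| Fellows et al. (2023), without added regularization | No | Path-mean Jacobians and a quantitative window bound in the Euclidean norm |
| Lee (2026) | No | An explicit window map, the joint spectral radius, and a constructed Lyapunov norm |
| Nichols (1973); Frommer & Szyld (1992) | No | Inner and outer matrix splittings and the explicit two-stage iteration matrix |

*Table 1. Routes to convergence with a long target window.*

The matrix $M^\top DM$ is always singular when $d>k$. To obtain Theorem 3.1 from one of the last three rows, one must first make a reduction such as Step 1 and then invoke the theorem proved there. Steps 2 and 3 take the place of that theorem and its proof.
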